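Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# Compact Metric Strategy Spaces of Irredundant Continuous Games in a Topological Saddle Point Theorem

**Abstract.** We ask which spaces are reached by the saddle-point theorem of Yu and Yuan when every strategy must be the unique best reply to some opposing strategy. Two compact metric spaces, each with more than one point, carry a continuous game of this kind if and only if both are Peano continua and neither is a circle. If, in addition, no strategy of the maximizer is a best reply along a whole arc, then the space of the minimizer is an absolute retract.

**Key Words.** Zero-sum games, saddle points, best replies, Peano continua, absolute retracts.

## 1. Introduction

Let $X$ and $Y$ be nonempty compact metric spaces, and let $f:X\times Y\to\mathbb R$ be the payoff of a game in which one player maximizes over $x$ and the other minimizes over $y$. A best reply to $y$ is a maximizer of $f(\cdot,y)$, and a best reply to $x$ is a minimizer of $f(x,\cdot)$. A saddle point is a pair of mutual best replies. Exchanging the players gives the game $f^{\top}(y,x):=-f(x,y)$.

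The theorem of Sion (Ref. 1) provides saddle points on convex sets. Wu (Ref. 2) saw that connectedness can replace convexity, and this idea was developed in Refs. 3–8. Yu and Yuan (Ref. 9, Theorem 3.1) obtained the following version, even for compact Hausdorff spaces. Here $T$ is the set of dyadic rationals in $[0,1]$, a dyadic interval is an interval $[j2^{-n},(j+1)2^{-n}]\subset[0,1]$, and the empty set counts as connected.

**Theorem 1.1.** See Ref. 9. A saddle point exists under the following conditions:

- **(A1)** $f$ is lower semicontinuous in $y$;
- **(A2)** $f$ is upper semicontinuous in $x$;
- **(A3)** $\{x:\min_{y\in B}f(x,y)\ge c\}$ is connected for every real $c$ and every nonempty finite $B\subset Y$;
- **(A4)** any $y_1,y_2\in Y$ are the values at $0$ and $1$ of a map $S:[0,1]\to Y$ such that, for all $x\in X$, all dyadic intervals $[s,t]$, and all $\xi\in[0,1]$,

$$f(x,S((s+t)/2))\le\max\{f(x,S(s)),f(x,S(t))\},$$

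$$f(x,S(\xi))\le\liminf_{T\ni\lambda\to\xi}f(x,S(\lambda)).$$

How far beyond convex sets does this theorem go? The question needs a nondegeneracy condition, because a constant payoff satisfies (A1)–(A4) for every connected $X$ and every $Y$. We call a game *irredundant* if each strategy of each player is the only best reply to some strategy of the opponent. We call a strategy *dominated* if a different strategy of the same player does at least as well against every opposing strategy. Irredundant games have no dominated strategies.

In this note, we find all pairs of compact metric spaces that carry a continuous irredundant game satisfying (A1)–(A4). To our knowledge, this question has not been considered before. Apart from one-point spaces, they are the pairs of Peano continua in which neither member is a circle. We also show that, in such a game, $Y$ can fail to be an absolute retract only if some $x$ is a best reply along an entire arc.

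## 2. Preliminaries

A Peano continuum is a nonempty compact, connected, locally connected metric space. A circle means any space homeomorphic to the unit circle. We write $t^+:=\max\{t,0\}$ and order vectors coordinatewise. Four classical facts will be used.

**(F1)** Peano continua are the metric continuous images of $[0,1]$. Each is a finite union of arbitrarily small Peano continua, and its connected open subsets are arcwise connected. A connected finite union of Peano continua is a Peano continuum. See Ref. 10.

**(F2)** A metric continuum with more than one point that is disconnected by the removal of any two distinct points is a circle. This is due to Moore; see Ref. 10.

**(F3)** Every Peano continuum has a compatible geodesic metric (Refs. 11–12).

**(F4)** Let $Z$ be a compact metric space. Suppose that, for each $\varepsilon>0$, there is $\delta>0$ with the following property. Let $P$ be a finite simplicial complex, $P_0$ a subcomplex containing all vertices, and $\psi:P_0\to Z$ a continuous map with $\operatorname{diam}\psi(\Delta\cap P_0)<\delta$ for all simplices $\Delta$. Then $\psi$ extends continuously to $P$, with $\operatorname{diam}\psi(\Delta)<\varepsilon$ for all $\Delta$. By Lefschetz's criterion, such a $Z$ is an absolute neighborhood retract. If it is also path connected with trivial homotopy groups, it is an absolute retract. See Ref. 13.

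Let $\mathcal G$ be a nonempty family of continuous real functions on a compact metric space $Z$. Call a set *convex* for $\mathcal G$ if it is an intersection of sets $\{g\le c\}$, with $g\in\mathcal G$ and $c\in\mathbb R$. The smallest convex set containing a nonempty compact set $A$ is

$$\operatorname{co}A:=\{z:g(z)\le\max_A g\ \text{ for all }g\in\mathcal G\}.$$

We say that $\mathcal G$ is *separating* if, for each ordered pair $z\ne z'$, some $g\in\mathcal G$ has $g(z)<g(z')$. A separating family is *admissible* if all its convex sets are connected.

**Lemma 2.1.** If $\mathcal G$ is separating, then $\operatorname{diam}\operatorname{co}A\to0$ uniformly as $\operatorname{diam}A\to0$.

**Proof.** Otherwise, compactness gives sets $A_k$ converging to a point $z$, and points $z_k\in\operatorname{co}A_k$ converging to some $z'\ne z$. Then $g(z')\le g(z)$ for all $g\in\mathcal G$, a contradiction. □

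**Lemma 2.2.** Suppose that $f$ is continuous in $y$, satisfies (A4), and has no dominated strategy in $Y$. Then the family $\{f(x,\cdot):x\in X\}$ is separating, its convex sets are path connected, and $Y$ is a Peano continuum.

**Proof.** The first assertion restates the absence of domination. Let $S$ be as in (A4), and let $\lambda_k\in T$ tend to $\xi$. Every cluster point $z$ of $S(\lambda_k)$ satisfies $f(\cdot,z)\ge f(\cdot,S(\xi))$, so $z=S(\xi)$. Hence $S(\lambda_k)\to S(\xi)$.

Given any sequence $\xi_k\to\xi$, we can therefore choose $\lambda_k\in T$ within $1/k$ of $\xi_k$, with $S(\lambda_k)$ within $1/k$ of $S(\xi_k)$. This shows that $S$ is continuous.

By induction, $S(T)\subset\operatorname{co}\{y_1,y_2\}$, so the whole path lies in this set. Thus convex sets are path connected. By Lemma 2.1, nearby points are joined by small paths, so $Y$ is locally connected. □

**Lemma 2.3.** If $\mathcal G$ is admissible, then any $a,b\in Z$ are joined by a continuous path $S$ such that

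$$S((s+t)/2)\in\operatorname{co}\{S(s),S(t)\}\tag{1}$$

for every dyadic interval $[s,t]$.

**Proof.** A *subdivision* of $(a,b)$ of depth $n$ is a map on the multiples of $2^{-n}$ in $[0,1]$, with end values $a,b$, that satisfies (1) wherever it is defined. Its mesh is the largest distance between consecutive values. Repeating values increases the depth without changing the mesh.

We first show that every pair has a subdivision of mesh less than a given $\varepsilon$. Fix a finite open cover of $Z$ by sets of diameter less than $\varepsilon$. Let $E(a,b)$ consist of the pairs $(U,V)$ of its members for which $U\cap V$ meets $\operatorname{co}\{a,b\}$. Since this hull is connected, there is a chain $U_1,\dots,U_\ell$ with $a\in U_1$, $b\in U_\ell$, and $(U_i,U_{i+1})\in E(a,b)$. Take $\ell$ minimal, and use lexicographic induction on $(|E(a,b)|,\ell)$.

For $\ell=1$, depth zero suffices. Otherwise, choose $z\in U_1\cap U_2\cap\operatorname{co}\{a,b\}$. Then $E(z,b)\subset E(a,b)$, and in case of equality $(z,b)$ has a shorter chain. So $(z,b)$ has a subdivision of the required mesh, as does $(a,z)$. Give the two the same depth and concatenate them.

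Applying this repeatedly to consecutive values gives subdivisions of increasing depth, each extending the last, with mesh tending to zero. They define $S$ on $T$. On a dyadic interval $[s,t]$, all values lie in $\operatorname{co}\{S(s),S(t)\}$. By Lemma 2.1, $S$ is uniformly continuous, so it extends to $[0,1]$. □

In the rest of this section, $Z$ is a Peano continuum with more than one point, and $d$ is a geodesic metric on it.

**Lemma 2.4.** For each $\varepsilon>0$, there are points $p_1,\dots,p_r$ and continuous functions $e_1,\dots,e_r\ge0$ whose zero sets $V_i$, called cells, cover $Z$, have diameter less than $\varepsilon$, and satisfy the following:

- (i) $p_i$ lies in $V_i$ and in no other cell;
- (ii) each $z\in V_i$ is joined to $p_i$ by a path along which every $e_j$ is nondecreasing;
- (iii) if two cells $V_i,V_j$ meet, some point $z_{ij}\in V_i\cap V_j$ lies in no other cell.

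**Proof.** Take distinct points $p_i$ whose open balls of radius $\varepsilon/4$ cover $Z$. Let $\eta>0$ be smaller than $\varepsilon/4$ and than all their mutual distances. For $w\in(0,\eta)^r$, put

$$d_i:=d(\cdot,p_i)+w_i,\qquad e_i:=d_i-\min_jd_j.$$

The diameter bound and (i) follow from the choice of $\eta$. Along a geodesic from $z\in V_i$ to $p_i$, the function $d_i$ decreases at unit rate, and no $d_j$ decreases faster. This gives (ii).

Choose $w$ to minimize the number of intersecting pairs of cells. Suppose that (iii) fails for $i,j$, and increase $w_i,w_j$ by the same small amount. A common point of the two new cells would have belonged to exactly the old cells $V_i,V_j$, so the new cells are disjoint. Pairs that were disjoint remain so, because $e_k+e_l$ has a positive minimum for each such pair. This contradicts minimality. □

Call a continuous map $G:Z\to[0,1]^n$ *connective* if $\{G\le c\}$ is connected for every $c\in\mathbb R^n$.

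**Lemma 2.5.** Let $G$ be connective and $\varepsilon>0$. There is a connective map $G':Z\to[0,1]^{n'}$, with $n'>n$, whose first $n$ coordinates are uniformly within $\varepsilon$ of those of $G$, and which has the following property. For each $z$, some new coordinate vanishes at $z$ and equals $1$ at all $z'$ with $d(z,z')\ge\varepsilon$.

**Proof.** We pass to a finite graph, add coordinates there, and return to $Z$.

Take an integer $N>2/\varepsilon$. For $a\in\{0,\dots,N\}^n$, put

$$\rho(a):=\delta\Big(nN-\sum_ka_k\Big),\qquad Z_a:=\{z:G_k(z)\le a_k/N+\rho(a)\text{ for all }k\}.$$

Here $0<\delta\le1/(nN^2)$ is chosen, by compactness, so that $Z_a$ is empty whenever $\{G\le a/N\}$ is empty. Take cells as in Lemma 2.4, of diameter less than $\varepsilon/2$, on which each $G_k$ oscillates by at most $\delta$. Let $\Gamma$ be their intersection graph.

Suppose that $V_i$ meets $Z_a$ and $Z_b$, where $a,b$ are incomparable. Their coordinatewise minimum $a\wedge b$ satisfies

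$$\rho(a\wedge b)\ge\max\{\rho(a),\rho(b)\}+\delta,$$

so $V_i\subset Z_{a\wedge b}$. Hence there is a least $a$ for which $V_i$ meets $Z_a$. Define $\varphi(i):=a/N$ for this $a$. Then

$$G_k(z)-2/N\le\varphi_k(i)\le G_k(z)+1/N,\qquad z\in V_i.\tag{2}$$

The left inequality uses $\rho+\delta\le2/N$. The right one follows by rounding $NG(z)$ upward.

We claim that each set $I_c:=\{i:\varphi(i)\le c\}$ induces a connected subgraph of $\Gamma$. We may assume that $c=b/N$ with $b\in\{0,\dots,N\}^n$. Then $I_c$ indexes the cells that meet $\bigcup_{a\le b}Z_a$. Each nonempty $Z_a$ in this union is connected and contains the nonempty set $\{G\le a/N\}\subset Z_b$. So the union is connected, and the claim follows.

For every clique $J$ of $\Gamma$, append to $\varphi$ a coordinate equal to $0$ on $J$ and to $1$ elsewhere. The sets $I_c$ for the enlarged $\varphi$ are still connected, since each is either an earlier one or a subset of a clique.

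Choose $L>0$ so large that $L(e_i+e_j)\ge2$ on $Z$ whenever $V_i\cap V_j=\varnothing$. Require also that every nonzero value of a function $Le_l$ at a point $p_i$ or $z_{ij}$ be at least $1$. Define

$$G'_k(z):=\max_j\{\varphi_k(j)-Le_j(z)\}.$$

Then $G'$ takes values in the unit cube, $G'\ge\varphi(i)$ on $V_i$, and

$$G'(p_i)=\varphi(i),\qquad G'(z_{ij})=\max\{\varphi(i),\varphi(j)\}.$$

If $z\in V_i$ and $G'(z)\le c$, then $i\in I_c$, and the path in Lemma 2.4(ii) stays in $\{G'\le c\}$. If $i,j\in I_c$ are adjacent, the paths from $z_{ij}$ join $p_i$ to $p_j$ in the same set. Thus $G'$ is connective.

Finally, let $z\in V_i$ and $J:=\{j:Le_j(z)<1\}$. This is a clique containing $i$, and the maximum defining $G'(z)$ may be restricted to $J$. By (2) and the oscillation bound, $|G'_k(z)-G_k(z)|\le2/N$ for $k\le n$. The coordinate belonging to $J$ vanishes at $z$. If $d(z,z')\ge\varepsilon$, a cell containing $z'$ misses $V_i$, so that coordinate equals $1$ at $z'$. □

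**Lemma 2.6.** Suppose that $Z$ is not a circle. Then $Z$ is the union of two intersecting Peano continua $B_+,B_-$, and there is an admissible family of functions $h_+,h_-,g_1,g_2,\dots:Z\to[0,1]$ such that:

- (i) $h_\pm$ vanishes on $B_\pm$ and attains the value $1$;
- (ii) for each ordered pair $z\ne z'$, some $k$ has $g_k(z)=0$ and $g_k(z')=1$.

**Proof.** By (F2), there are $p\ne q$ with $Z\setminus\{p,q\}$ connected. Cover $Z$ by finitely many Peano continua of diameter less than $d(p,q)/2$. Let $P$ and $Q$ be the unions of those containing $p$ and $q$, respectively; they are disjoint. Join the remaining pieces by finitely many arcs in $Z\setminus\{p,q\}$ to form a Peano continuum $C$. Since $Z$ is connected, $C$ meets both $P$ and $Q$. Hence $B_+:=C\cup P$ and $B_-:=C\cup Q$ are proper Peano subcontinua, with union $Z$ and intersection $C$.

Let the two coordinates of $G$ be the distances to $B_+$ and $B_-$, each divided by its maximum. A shortest path from a point of $B_-\setminus B_+$ to $B_+$ stays in $B_-$ and ends in $C$. Neither coordinate increases along it. The same holds with the signs exchanged, so $G$ is connective.

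Apply Lemma 2.5 repeatedly, with $\varepsilon=2^{-m-2}$ at step $m\ge1$. Each coordinate converges uniformly and moves by at most $1/4$ after its introduction.

A uniform limit $H$ of connective maps is connective. Indeed, suppose that two disjoint open sets split $\{H\le c\}$. They cover $\{H\le c+2\theta\mathbf 1\}$ for some $\theta>0$, so they split $\{H'\le c+\theta\mathbf 1\}$ whenever $H'$ is within $\theta$ of $H$.

Thus finite intersections of sublevel sets of the limit functions are connected. So are arbitrary intersections, since a directed intersection of compact connected sets is connected. Compose every limit function with a continuous nondecreasing function equal to $0$ on $[0,1/4]$ and to $1$ on $[3/4,1]$. This creates no new sublevel sets and gives (i) and (ii). □

## 3. Main Results

We can now determine the strategy spaces. The answer is the same under three different nondegeneracy requirements.

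**Theorem 3.1.** Let $X$ and $Y$ be compact metric spaces, each with more than one point. The following statements are equivalent:

- **(B1)** $X$ and $Y$ are Peano continua, and neither is a circle;
- **(B2)** some separately continuous irredundant game on $X\times Y$ satisfies (A3) and (A4);
- **(B3)** there is a separately continuous game $f$ without dominated strategies such that $f$ and $f^\top$ satisfy (A4);
- **(B4)** there is a jointly continuous game $f$ such that $f$ and $f^\top$ satisfy (A1)–(A4), every strategy has exactly one best reply, and both best-reply maps are onto.

**Proof.** Clearly, (B4) implies (B2) and (B3). Steps 1–3 derive (B1) from either of these, and Steps 4–5 derive (B4) from (B1).

*Step 1. Both spaces are Peano continua.* Lemma 2.2 applies to $Y$. Under (B3), it also applies to $f^\top$, which shows that $X$ is a Peano continuum and that $f$ satisfies (A3).

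Under (B2), $X$ is connected by (A3) with $c$ sufficiently low. If $x$ is the only best reply to $y$, the sets $\{f(\cdot,y)\ge f(x,y)-\varepsilon\}$ are connected neighborhoods shrinking to $x$. Every point has such neighborhoods, so $X$ is locally connected.

In both cases, Theorem 1.1 gives a saddle point $(x^*,y^*)$. Put $v:=f(x^*,y^*)$.

*Step 2. $Y$ is not a circle.* Suppose that it is. For $x\ne x^*$, let $M(x)$ be the set of maximizers of $f(x,\cdot)$. Since $x^*$ does not dominate $x$, the maximum exceeds $v$. So $M(x)$ is a compact subset of the line $Y\setminus\{y^*\}$.

For $x,x'\ne x^*$, the complement of $M(x)\cup M(x')$ is an increasing union of convex sets, and is connected by Lemma 2.2. In a circle, the complement of a connected set is connected. Hence the sets $M(x)$ are pairwise intersecting compact intervals, and they have a common point $p\ne y^*$.

We obtain $f(x,p)\ge f(x,y^*)$ for all $x\ne x^*$. The saddle-point property gives the same inequality for $x^*$. Thus $p$ is dominated, a contradiction.

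*Step 3. $X$ is not a circle.* Under (B3), apply Step 2 to $f^\top$. Assume (B2), suppose that $X$ is a circle, and put

$$U(y):=\{x:f(x,y)<v\}.$$

By (A3), each $U(y)\cup U(y')$ is connected. So the nonempty sets $U(y)$ are pairwise intersecting open intervals of the line $X\setminus\{x^*\}$. Any finitely many of them have a common point. Also, $U(y)\ne\varnothing$ for $y\ne y^*$, because $y^*$ does not dominate $y$.

By compactness, the closures in $X$ of the nonempty sets $U(y)$ have a common point. Every such point $p$ satisfies

$$f(p,y)\le v\le f(x^*,y),\qquad y\in Y.$$

Since $p$ is not dominated, $p=x^*$. In particular, $f(x^*,\cdot)\equiv v$.

Choose $y_0$ whose only best reply is $x^*$. Then $f(\cdot,y_0)\le v$ and $U(y_0)\ne\varnothing$. Since $y_0$ dominates no other strategy, every $U(y)$ is nonempty.

The open sets $\{y:f(x,y)<v\}$, for $x\ne x^*$, therefore cover $Y$. A finite subcover yields a compact interval $J\subset X\setminus\{x^*\}$ that meets every $U(y)$. Adding $J$ to our family of intervals shows that the closures have a common point in $J$. But their only common point is $x^*$, a contradiction.

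*Step 4. A construction on one space.* Assume (B1), and let $Z$ be $X$ or $Y$. Convexity now refers to the family in Lemma 2.6. We construct continuous surjections $\sigma:Z\to[-1,1]$ and $\gamma:[-1,1]\to Z$, and a continuous function $D:[-1,1]\times Z\to[0,\infty)$, such that:

- **(D1)** $\{\alpha\le\sigma\le\beta\}$ is convex whenever $\alpha\le0\le\beta$;
- **(D2)** $D(s,\cdot)$ has convex upper level sets and a positive maximum, attained only at $\gamma(s)$;
- **(D3)** $D(\cdot,z)$ is nonincreasing on $[-1,0]$ and nondecreasing on $[0,1]$;
- **(D4)** $D(s,z)=0$ whenever $\sigma(z)\ne0$ and $s\sigma(z)\ge0$.

Set

$$\sigma:=(2h_+-1)^+-(2h_--1)^+.$$

At each point, one of $h_+,h_-$ vanishes. So $\sigma$ attains $1$ and $-1$, and it is onto by connectedness. The set in (D1) is $\{h_+\le(1+\beta)/2,\ h_-\le(1-\alpha)/2\}$, which is convex.

By (F1), we can choose $\gamma$ constant on $[-1/2,1/2]$, with $\gamma([0,1])=B_+$ and $\gamma([-1,0])=B_-$. Take Lipschitz functions $u_k$, with constants $L_k$, such that

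$$g_k\circ\gamma\le u_k\le g_k\circ\gamma+1/2.$$

Define

$$W(s,z):=\sup_k\frac{(g_k(z)-u_k(s))^+}{2^k(1+L_k)},$$

$$b(s,z):=4\max\{h_+(z)-2(-s)^+,\ h_-(z)-2s^+\},$$

$$D(s,z):=\big(1+|s|-\max\{W(s,z),b(s,z)\}\big)^+.$$

The $k$th term of $W$ is at most $2^{-k}$, so $W$ is continuous. By Lemma 2.6(ii), $W(s,z)=0$ exactly when $z=\gamma(s)$. The choice of $\gamma$ also gives $b(s,\gamma(s))\le0$. Both $W(s,\cdot)$ and $b(s,\cdot)$ have convex sublevel sets, so (D2) holds.

The function $W$ is $1$-Lipschitz in $s$, and $b$ does not increase as $s$ moves away from $0$. This proves (D3).

If $\sigma(z)>0$ and $s\ge0$, then $h_+(z)>1/2$, so $b(s,z)>2$ and $D(s,z)=0$. The other sign is symmetric, which proves (D4).

*Step 5. The game.* Perform Step 4 on both spaces, and put

$$f(x,y):=D_X(-\sigma_Y(y),x)-D_Y(\sigma_X(x),y).\tag{3}$$

Fix $x$, and write $s:=\sigma_X(x)$. Denote the two terms of (3) by $u(y)$ and $w(y)$, so that $f(x,\cdot)=u-w$. By (D3), $u\ge u_0:=D_X(0,x)$. We claim that

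$$w(y)>0\quad\Longrightarrow\quad u(y)=u_0.\tag{4}$$

Let $t:=\sigma_Y(y)$. If $w(y)>0$, then (D4) on $Y$ gives $t=0$ or $st<0$. In the first case, (4) is immediate. In the second, (D4) on $X$ gives $u(y)=u_0=0$.

It follows that

$$\{y:f(x,y)\le c\}=\begin{cases}\{w\ge u_0-c\},&c<u_0,\\ \{u\le c\},&c\ge u_0.\end{cases}$$

The first set is convex by (D2), and the second by (D3) and (D1). Moreover, (4) and (D2) show that the only best reply to $x$ is $\gamma_Y(\sigma_X(x))$.

Now fix $y$. If $D_X(-t,x)>0$, then $s=0$ or $st>0$, and in both cases $D_Y(s,y)=D_Y(0,y)$. The same argument shows that $f(\cdot,y)$ has convex upper level sets and that its only maximizer is $\gamma_X(-\sigma_Y(y))$.

Both best-reply maps are compositions of surjections. Admissibility gives (A3) for $f$ and $f^\top$, and Lemma 2.3 gives (A4) for both. This proves (B4). □

**Remark 3.1.** The exclusion of the circle depends on constraining both players. Let $X$ be the closed unit disc, and let $Y$ be its boundary with the arc-length metric $d$. Put

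$$f(re^{i\theta},y):=-r\,(1-d(e^{i\theta},y))^+.$$

The nonempty sets in (A3) are star-shaped about the origin, and shortest arcs give (A4). Each $y$ is the only best reply to $x=y$. However, the origin dominates every other point of $X$.

**Corollary 3.1.** Any two compact connected manifolds of dimension at least two, with or without boundary, carry a game as in (B4).

In (3), the best-reply maps factor through an interval. The next theorem shows that some collapsing of the maximizer's best replies is unavoidable unless $Y$ is an absolute retract. It does not use (A3).

**Theorem 3.2.** Let $X$ and $Y$ be nonempty compact metric spaces, and let $f$ be jointly continuous and satisfy (A4). Suppose that:

- **(C1)** no strategy in $Y$ is dominated;
- **(C2)** no $x\in X$ is a best reply to every point of an arc in $Y$.

Then $Y$ is an absolute retract.

**Proof.** Convexity refers to the functions $f(x,\cdot)$. Embed $Y$ isometrically in a Banach space $E$. Call a nonempty set $C\subset Y$ *hull-closed* if it contains the hulls of its nonempty compact subsets.

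Let $K$ be a convex set with more than one point. Choose a maximizer $(x,y)$ of $f$ on $X\times K$, and put

$$K^-:=\{z\in K:f(x,z)<f(x,y)\}.$$

The strategy $x$ is a best reply to every point of $K\setminus K^-$. By Lemma 2.2, every nonempty relatively open subset of $K$ contains an arc. Thus (C2) makes $K^-$ dense in $K$. It is also a proper subset of $K$, and it is hull-closed.

We prove by induction on $n$ that every continuous map from the $n$-sphere into a convex set extends over the ball within that set. Lemma 2.2 gives the case $n=0$. Let $n\ge1$, and assume the assertion in lower dimensions. All maps below are continuous.

*Step 1. Small displacements.* For each $\varepsilon>0$, there is $\delta=\delta(\varepsilon)>0$ with the following property. Let $C$ be hull-closed, let $P$ be a finite complex of dimension at most $n$, and let $\psi:P\to E$ take values at distance less than $\delta$ from $C$. Suppose that $\psi$ maps a subcomplex $P_0$, possibly empty, into $C$. Then some $\psi':P\to C$ agrees with $\psi$ on $P_0$ and satisfies $\|\psi'-\psi\|<\varepsilon$.

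To see this, subdivide $P$ until the image of each simplex has diameter less than $\delta$. Keep $\psi$ on $P_0$, and move the images of the other vertices into $C$ by less than $\delta$. For a simplex $\Delta$, let $A_\Delta$ be the set of values assigned so far on $\Delta$. It is a compact subset of $C$ of diameter at most $3\delta$, and it grows with $\Delta$.

By the induction hypothesis, we can extend over the simplices in order of dimension, with $\psi'(\Delta)\subset\operatorname{co}A_\Delta$. On $\Delta$,

$$\|\psi'-\psi\|\le2\delta+\operatorname{diam}\operatorname{co}A_\Delta.$$

By Lemma 2.1, this is less than $\varepsilon$ for small $\delta$.

*Step 2. Contraction in a neighborhood.* Let $\phi$ map the $n$-sphere into a convex set $K$, and let $O$ be the open $\varepsilon$-neighborhood of $K$ in $E$. Call a convex subset of $K$ *good* if $\phi$ is homotopic in $O$ to a map into that subset.

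The intersection of a chain of good sets is good. Indeed, it is nonempty, some member of the chain lies within $\delta(\varepsilon)$ of it, and Step 1 gives a straight-line homotopy in $O$. By Zorn's lemma, there is a minimal good set $H$.

If $H$ had more than one point, Step 1 would move the map into the dense set $H^-$. The hull of the new image would be a smaller good set. Hence $H$ is a point, and $\phi$ extends over the ball within $O$.

*Step 3. Contraction in $K$.* Given $\varepsilon>0$, choose $0<\eta<\varepsilon/4$ so that sets of diameter at most $3\eta$ have hulls of diameter less than $\varepsilon/4$. Let $\Phi$ extend $\phi$ over the ball, with values within $\delta(\eta)$ of $K$. We claim that there are extensions $\Phi'$ with $\|\Phi'-\Phi\|<\varepsilon$ whose values are as close to $K$ as we wish.

Triangulate the ball so that the images of the simplices have diameter less than $\eta$. By Step 1, move the $n$-skeleton into $K$ by less than $\eta$, keeping the boundary fixed. The boundary of each $(n+1)$-simplex now maps into a convex subset of $K$ of diameter less than $\varepsilon/4$. By Step 2, fill it within an arbitrarily small neighborhood of that subset. This proves the claim.

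Start with an extension from Step 2, and apply the claim with $\varepsilon=2^{-m}$, $m\ge1$. At each stage, take the values within $2^{-m}$ of $K$ and close enough for the next stage. The extensions converge uniformly to an extension into $K$. This completes the induction.

In particular, $Y$ has trivial homotopy groups. Given $P$, $P_0$, and $\psi$ as in (F4), we can now extend $\psi$ over every simplex $\Delta$ within $\operatorname{co}\psi(\Delta\cap P_0)$, whatever its dimension. Lemma 2.1 and (F4) finish the proof. □

**Remark 3.2.** The minimax theorems of Refs. 2–9 concern the existence of a value or a saddle point on given spaces. Theorem 3.1 addresses the inverse problem for Ref. 9. Fixed-point approaches assume contractibility (Refs. 14–15), or connected convex sets together with separation axioms such as normality (Refs. 16–17). Theorem 3.1 includes spaces without the fixed-point property, while Theorem 3.2 derives contractibility from a condition on best replies.

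The closest earlier construction that we know is that of Bing and Floyd (Ref. 18), who obtained fine open coverings of Peano continua with connected intersections. Lemmas 2.4–2.6 provide an analogue for all sublevel sets of a family of continuous functions. Extension over skeleta within small hulls is a standard device; see Refs. 13 and 15. The idea of moving maps into a dense subset comes from the theory of homotopy negligible sets; see Ref. 19.

**Corollary 3.2.** Let $f$ be a jointly continuous irredundant game on compact metric spaces that satisfies (A4). Suppose that each $y$ has exactly one best reply, and that distinct points of $Y$ have distinct best replies. Then $X$ and $Y$ are homeomorphic absolute retracts.

**Proof.** The best-reply map $Y\to X$ has a closed graph, so it is continuous. It is injective by assumption and onto by irredundancy, hence a homeomorphism. Conditions (C1) and (C2) hold, so Theorem 3.2 applies. □

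These hypotheses are satisfied, for example, by $f(x,y)=-|x|^2+2\langle x,y\rangle+|y|^2$ on two copies of a Euclidean unit ball.

## 4. Conclusions

For continuous irredundant games on compact metric spaces with more than one point, the hypotheses of Ref. 9 impose exactly three restrictions on each strategy space: it is connected, it is locally connected, and it is not a circle. No relation between the two spaces is required. A sphere may be played against a torus, or an interval against the Hilbert cube. Once the maximizer has no best reply that persists along an arc, the space of the minimizer must be an absolute retract.

We have not treated nonmetrizable spaces or payoffs that are only semicontinuous. Nor do we claim that every compact absolute retract occurs in Theorem 3.2.
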